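\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\makeatletter
\renewcommand{\ALG@name}{Protocol}
\makeatother

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{t^{\mathrm{p}}}
\newcommand{\tb}{t^{\mathrm{b}}}
\newcommand{\hth}{\hat{\theta}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks[4]

\title{\LARGE \bf Faithful Average Consensus That Reveals Only the Average,\\
and the Price of Budget Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study average consensus among $N\ge3$ rational agents when the taxes that make them faithful count as part of what an adversary sees.
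For bounded initial states rounded to a public grid, we give a protocol on any strongly connected digraph that is exactly incentive compatible against unilateral deviations.
It reveals only the average to every coalition, even if its agents deviate arbitrarily and collude with the supervisor.
We assume pairwise keys, confidential payments, and a supervisor that follows the protocol.
This strengthens a theorem of Teranishi, Kogiso, and Tanaka, which covers small semi-honest coalitions and lets them learn their trajectories and the variance.
For real states in $[-1,1]$, we prove that our tax is the only truthful and perfectly private one, in expectation and up to affine terms, and that no such tax balances the budget.
For risk-neutral agents, budget balance becomes possible with a privacy error $\delta>0$.
The least bound on the taxes is then $(1+o(1))\max\{4,1/\delta\}/N$ as $N\to\infty$, provided that $\log(1/\delta)=o(N)$.
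A second protocol, which uses fines off the equilibrium path, attains this bound.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Average consensus lets the agents of a network agree on the mean of their initial states, and it underlies many methods of distributed estimation and control~\cite{OFM}.
When the agents have their own interests, each of them may try to pull the agreed value toward its own state and to learn the states of the others.
Taxes can remove the first temptation, and cryptography can hide the messages.
A tax, however, is computed from the states of the other agents, and it cannot be hidden from its payer.

Distributed mechanism design provides taxes under which agents follow a prescribed algorithm~\cite{PS,TFL}.
Secure summation hides everything but the sum, from semi-honest adversaries~\cite{AKL,GKC} and from active ones~\cite{Bon,Prio}, but it gives no reason to supply a true input.
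Cryptographic implementations of a given mechanism~\cite{NPS,IML} leave visible whatever its payments imply.
Differentially private mechanisms~\cite{HK,Chen} can protect payments too, at the price of a noisy decision.

The closest work is that of Teranishi, Kogiso, and Tanaka~\cite{TKT}, who combined a tax with encrypted consensus on strongly connected, balanced digraphs.
Their main result \cite[Theorem~1]{TKT} states that a semi-honest coalition smaller than the minimum in-degree learns only its inputs, its state trajectories, the decision, and its taxes.
It assumes that every agent has more than two input neighbors and that the supervisor colludes with nobody.
Incentive compatibility holds asymptotically in the number of iterations, and budget balance and individual rationality are left open.
The permitted outputs are informative.
In the limit, an agent's tax tells it the variance of the states, and a collector who sees all the taxes obtains the distance of every state from the average.

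This study determines how much of that disclosure is needed.
We assume bounded states, pairwise keys, confidential payments, and a supervisor that follows the protocol but may collude.
Our contributions are the following.
1) We give a protocol that computes the average of the rounded states, is exactly incentive compatible, and reveals only that average to every coalition, however its agents behave (Theorem~\ref{thm:main}).
No degree or balance condition is needed, and the keys can be set up with the encryption of~\cite{TKT}, in which case privacy is computational.
2) For real states, we prove that its expected tax is unique up to affine terms, so that perfect privacy excludes budget balance (Theorem~\ref{thm:unique}).
3) For risk-neutral agents, we give a protocol that is exactly budget balanced in equilibrium and has any prescribed privacy error $\delta>0$ (Theorem~\ref{thm:balanced}).
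Among rules for real states, its taxes are smallest possible up to a constant factor, and up to a factor $1+o(1)$ if $\log(1/\delta)=o(N)$ (Theorem~\ref{thm:price}).
The cryptographic tools are known, and our expected taxes belong to the Groves family~\cite{Groves}.
The new parts are the choice and randomization of the tax, the resulting guarantees, and the converse theorems.

Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:preliminaries} collects definitions and tools.
Section~\ref{sec:consensus} recalls masked consensus.
Sections~\ref{sec:mechanism} and~\ref{sec:balance} treat perfect privacy and budget balance, respectively.
Section~\ref{sec:examples} works through an example, and Section~\ref{sec:conclusions} lists what remains open.

\section{Problem Setting}
\label{sec:problem}

The agents $V=\{1,\dots,N\}$, $N\ge3$, communicate over a strongly connected digraph $G$.
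As in~\cite{TKT}, each of them also has a link to a supervisor, called party~$0$.
Agent~$i$ obeys
\[
  \mathrm{x}_i(k+1)=\mathrm{x}_i(k)+\mathrm{u}_i(k),\qquad \mathrm{x}_i(0)=\theta_i .
\]
Its type $\theta_i$ is private and lies in a public bounded interval, which we normalize to $[-1,1]$.
If the agents meet at $z$ and agent~$i$ pays the tax $t_i$, its cost is $(z-\theta_i)^2+t_i$.
Agents minimize expected cost.
For $\theta\in\R^N$, write
\[
  m=\frac1N\sum_j\theta_j,\qquad
  \sigma^2=\frac1N\sum_j(\theta_j-m)^2 ,
\]
and let $m_{-i}$ be the average of $\theta_{-i}=(\theta_j)_{j\ne i}$.
Protocols use a public resolution $K\in\mathbb{N}$, the nearest integers $r_i=\lfloor K\theta_i\rceil$, and the rounded types $\hth_i=r_i/K$.
Their target is $m(\hth)$, which is within $1/(2K)$ of $m(\theta)$.
We do not require the linear control law used in~\cite{TKT}.

\paragraph{Computation model}
Communication is synchronous and authenticated, and a missing or malformed value is read as zero.
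Keys are set up in an offline phase.
The online phase uses only the edges of $G$.
In a final settlement, the supervisor verifies the result, and a contract enforces the decision and the taxes.
Payments are confidential, meaning that agent~$i$ observes $t_i$ and the supervisor observes its own net payment $t_0\coloneqq-\sum_{i\in V}t_i$.
Remark~\ref{rem:confidential} shows that perfect privacy fails if the supervisor sees the individual taxes.

\paragraph{Security model}
As in~\cite{TKT}, agents minimize their costs individually but may pool information.
A coalition is any set $C\subseteq V\cup\{0\}$.
For privacy, we let its agents follow an arbitrary joint strategy, since a deviation that costs nothing might still yield information.
The supervisor follows the protocol.
If it belongs to $C$, it immediately shares all that it sees.

\section{Mechanism Design and Multi-party Computation}
\label{sec:preliminaries}

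\subsection{Mechanism design}

\begin{definition}
\label{def:ic}
A protocol is \emph{incentive compatible} if, for every $\theta$ and every value of the keys, no agent can lower its expected cost by any change of strategy while the others follow the protocol.
\end{definition}

This is an exact ex-post Nash equilibrium.
The deviating agent may know all types and keys, but not the future coins of the supervisor.

A \emph{transfer rule} assigns to each $\theta\in[-1,1]^N$ a random vector $t(\theta)\in\R^N$, bounded uniformly in $\theta$.
It is \emph{budget balanced} if $\sum_{i\in V}t_i(\theta)=0$ almost surely for every $\theta$.
It is \emph{truthful} if, for all $i$ and $\theta$, the report $x=\theta_i$ minimizes $(m(x,\theta_{-i})-\theta_i)^2+\E\,t_i(x,\theta_{-i})$ over $x\in[-1,1]$.

Two deterministic rules, whose formulas make sense on all of $\R^N$, will be central:
\begin{align}
  \tp_i(\theta)&=\sum_{j\ne i}\bigl((m-\theta_j)^2-\theta_j^2\bigr)\notag\\
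               &=2m\theta_i-(N+1)m^2,\label{eq:tp}\\
  \tb_i(\theta)&=\frac{(\theta_i-m)^2-\sigma^2}{N-2}.\label{eq:tb}
\end{align}
The first is the tax of~\cite{TKT} minus $\sum_{j\ne i}\theta_j^2$.
The second is the budget-balanced Groves rule for quadratic costs, which goes back to Groves and Loeb~\cite{GL}.
For every $x\in\R$ and $z=m(x,\theta_{-i})$, substituting $x=Nz-\sum_{j\ne i}\theta_j$ gives
\begin{equation}
  (z-\theta_i)^2+\tp_i(x,\theta_{-i})
  =\frac{(x-\theta_i)^2}{N}+\theta_i^2-Nm(\theta)^2 .
  \label{eq:cost}
\end{equation}
Next, put $W_i=\sum_{j\ne i}(\theta_j-m_{-i})^2$.
We have $\theta_i-m=(N-1)(m-m_{-i})$ and $W_i=N\sigma^2-\frac{N}{N-1}(\theta_i-m)^2$, and so
\begin{align}
  \tb_i&=\frac{(\theta_i-m)^2}{N-1}-\frac{W_i}{N(N-2)}\notag\\
       &=\tp_i+(N-1)m_{-i}^2-\frac{W_i}{N(N-2)} .
  \label{eq:relation}
\end{align}
In particular, $\tb_i-\tp_i$ does not depend on $\theta_i$.
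The next lemma is a special case of Holmstr\"om's theorem~\cite{Holm}.

\begin{lemma}
\label{lem:groves}
A transfer rule is truthful if and only if, for each $i$, the difference $\E\,t_i-\tp_i$ depends only on $\theta_{-i}$.
\end{lemma}

\begin{proof}
Fix $\theta_{-i}$, and let $d(x)$ be the difference at $\theta_i=x$.
By \eqref{eq:cost}, truthfulness means that $d(y)-d(x)\le(x-y)^2/N$ for all $x,y$.
Constants satisfy this.
Conversely, splitting the segment from $x$ to $y$ into $n$ equal parts gives $|d(x)-d(y)|\le(x-y)^2/(Nn)$ for every $n$.
\end{proof}

\subsection{Secure multi-party computation}

We use the simulation paradigm~\cite{Gold}.
The \emph{view} of $C$ consists of the types, keys, coins, and received messages of its members, together with their payments $(t_i)_{i\in C}$.
Distances between probability laws are total variation distances.

\begin{definition}
\label{def:privacy}
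A protocol is \emph{$\delta$-private} if, for every $C$ and every strategy of its agents, there is a simulator that takes only $(\theta_i)_{i\in C\cap V}$ and $m(\hth)$ and whose output is within distance $\delta$ of the view of $C$ for all $\theta$.
A transfer rule is \emph{$\delta$-private} if, for every $C$, the law of $(t_i(\theta))_{i\in C}$ is within distance $\delta$ of a law that depends only on $(\theta_i)_{i\in C\cap V}$ and $m(\theta)$.
\end{definition}

\subsection{Pairwise keys and secret sharing}

Let $q$ be an odd prime, and let $[\,\cdot\,]_q$ denote the residue in $(-q/2,q/2)$.
Messages are computed in $\Z_q$.

\begin{assumption}
\label{asm:keys}
For each label $v\in\{r,w,a,b,c\}$ and each ordered pair $i\ne j$, agents $i$ and $j$ share a secret key $\kappa^v_{ij}\in\Z_q$.
The keys are uniform and independent, except that $\kappa^v_{ji}=-\kappa^v_{ij}$ for $v\in\{r,w\}$.
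\end{assumption}

Only the label $r$ is used before Section~\ref{sec:balance}.
Agent~$i$ \emph{seals} a value $v_i$ by sending the supervisor
\begin{equation}
  y^v_i=v_i+\sum\nolimits_{j\ne i}\kappa^v_{ij}.
  \label{eq:seal}
\end{equation}
Whatever $y^v_i$ it sends defines a sealed value $v_i^*=[y^v_i-\sum_{j\ne i}\kappa^v_{ij}]_q$, of which the other parties hold additive shares.

All our taxes have the form $\Delta(\alpha_1r_i^*+\alpha_2w_i^*+\alpha_3)$, with a fixed unit $\Delta\in(0,1]$ and public integers $\alpha_1,\alpha_2,\alpha_3$ common to all agents.
The contract charges
\begin{equation}
  t_i=\Delta\,[\alpha_1r_i^*+\alpha_2w_i^*+\alpha_3]_q .
  \label{eq:charge}
\end{equation}
Hence the other parties also hold additive shares of $t_i/\Delta$, and the payer cannot change its bill.
This follows the partition principle of~\cite{PS}.
The possible coefficients form a finite set that does not depend on $q$.
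Throughout, we take $q>8N^2K^2$ so large that the reduction in \eqref{eq:charge} has no effect when $|r_i^*|\le2NK$ and $|w_i^*|\le4N^2K^2$.

\section{Privacy-preserving Average Consensus}
\label{sec:consensus}

The online phase is the masked summation of~\cite{AKL,GKC}, stated as Protocol~\ref{pro:consensus}.
We include the short proof of its known properties.

\begin{algorithm}[t]
\caption{Masked average consensus}
\label{pro:consensus}
\begin{algorithmic}[1]
\State Agent~$i$ computes $y^r_i$ from $r_i$ by \eqref{eq:seal}.
\State For $N-1$ rounds, each agent sends all pairs $(j,y^r_j)$ that it holds to its output neighbors. It keeps the first value obtained for each $j$, breaking ties by a fixed rule.
\State Agent~$i$ sets $S_i=[\sum_jy^r_j]_q$, using the values it holds.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:mask}
Let Assumption~\ref{asm:keys} hold.
If all agents follow Protocol~\ref{pro:consensus}, then $S_i=NKm(\hth)$ for all $i$.
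Moreover, let $v\in\{r,w\}$ and $\emptyset\ne H\subseteq V$, and fix $(v_j)_{j\in H}$ and all keys with an index outside $H$.
Then the vector $(y^v_j)_{j\in H}$ given by \eqref{eq:seal} is uniform among the vectors with sum $\sum_{j\in H}v_j+\sum_{j\in H,\,l\notin H}\kappa^v_{jl}$.
\end{lemma}

\begin{proof}
Every value reaches every agent within $N-1$ rounds, the keys cancel in the sum, and $|\sum_jr_j|<q/2$.
For the second claim, the key of a pair $j,l\in H$ adds a uniform multiple of the difference of the $j$th and $l$th unit vectors.
These differences span the zero-sum subspace of $\Z_q^H$, so the total added is uniform on that subspace.
\end{proof}

\section{Distributed Mechanism Revealing Only the Average}
\label{sec:mechanism}

The tax \eqref{eq:tp} is a function of the payer's type and the average.
Its total,
\begin{equation}
  \sum\nolimits_{i}\tp_i(\theta)=-N(N-1)m^2,
  \label{eq:total}
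\end{equation}
is a function of the average alone.
It is also affine in $\theta_i$ once $m$ is public, so it can be charged on the masked value that the agent has already used.
Protocol~\ref{pro:mechanism} does this with two elements of $\Z_q$ per agent at settlement, and it needs no fines.

\begin{algorithm}[t]
\caption{Perfectly private distributed mechanism}
\label{pro:mechanism}
\begin{algorithmic}[1]
\State The agents run Protocol~\ref{pro:consensus}.
\State Agent~$i$ sends $(S_i,y^r_i)$ to the supervisor.
\State The supervisor sets $S=[\sum_iy^r_i]_q$. It tests whether $|S|\le NK$ and $S_i=S$ for all $i$.
\State If so, it announces $z=S/(NK)$, and agent~$i$ is charged $2zr_i^*/K-(N+1)z^2$. Otherwise, it announces $z=0$, and no tax is charged.
\State Agent~$i$, so far at rest, applies $\mathrm{u}_i=z-\theta_i$ once.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
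In the model of Section~\ref{sec:problem} and under Assumption~\ref{asm:keys}, Protocol~\ref{pro:mechanism} has the following properties.
\begin{enumerate}
\item If all agents follow it, then $z=m(\hth)$ and $t=\tp(\hth)$.
\item It is incentive compatible, and the equilibrium cost of agent~$i$ is at most $\theta_i^2$, its cost at the untaxed default $z=0$.
\item It is $0$-private.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:mask}.

\emph{Incentives:}
Let only agent~$i$ deviate, in any phase.
Suppose that the test succeeds.
The other agents sent their true $y^r_j$ directly to the supervisor, and the keys cancel.
Thus $r_i^*\equiv S-\sum_{j\ne i}r_j\pmod q$.
The right side has absolute value at most $(2N-1)K<q/2$, so
\begin{equation}
  r_i^*=S-\sum\nolimits_{j\ne i}r_j,\qquad |r_i^*|\le(2N-1)K .
  \label{eq:effective}
\end{equation}
With $x=r_i^*/K$, the decision is $m(x,\hth_{-i})$, and the agent pays $\tp_i(x,\hth_{-i})$.
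If the test fails, the same two formulas hold with $x=-\sum_{j\ne i}\hth_j$, because both then vanish.

Every outcome is therefore that of some report $x\in K^{-1}\Z$.
By \eqref{eq:cost} at the profile $(\theta_i,\hth_{-i})$, its cost is $(x-\theta_i)^2/N$ plus a term independent of $x$.
The nearest grid point $x=\hth_i$ minimizes this, and following the protocol attains it.
Comparison with a failed test gives the bound $\theta_i^2$.

\emph{Simulator:}
Let $H=V\setminus C$.
If $H$ is empty, the simulator knows all inputs.
Otherwise, it computes $S_H=\sum_{j\in H}r_j$ as $NKm(\hth)-\sum_{i\in C\cap V}r_i$.
It draws the keys with an index outside $H$ and then draws $(y^r_j)_{j\in H}$ as in Lemma~\ref{lem:mask}, which requires only $S_H$.
These variables have exactly their real joint law.

Every message of an agent $j\in H$, including $S_j$, is a function of $y^r_j$ and the messages that $j$ has received.
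The simulator can thus run the whole protocol against the coalition's strategy.
The tax of an agent in $C$ is determined by $z$, the result of the test, and that agent's keys and message to the supervisor.
The taxes of $H$ sum to $2zS_H/K-|H|(N+1)z^2$, which also holds after a failed test.
This yields $t_0$, so the entire view is reproduced exactly.
\end{proof}

The next statement allows a direct comparison with \cite[Theorem~1]{TKT}.
There, a protocol \emph{$h$-privately computes} a functionality if the view of every semi-honest coalition of fewer than $h$ parties can be efficiently simulated from its inputs and outputs, up to computational indistinguishability.

\begin{corollary}
\label{cor:pke}
Instead of Assumption~\ref{asm:keys}, suppose that the agents have honestly generated keys for a semantically secure public-key scheme.
For $i<j$, let agent~$i$ draw $\kappa^r_{ij}$ and send it through the supervisor, encrypted for agent~$j$.
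Then Protocol~\ref{pro:mechanism} remains incentive compatible, and for every $h$ it $h$-privately computes the functionality that gives $m(\hth)$ to each party.
\end{corollary}

\begin{proof}
Define a key shared with a deviating agent to be the copy held by the other agent.
The incentive proof holds for all values of the keys, and the equilibrium cost does not depend on them.
For privacy, replace the ciphertexts between agents of $H$ by encryptions of zero, one at a time, while those agents keep using their keys.
Semantic security makes the change indistinguishable.
All other ciphertexts encrypt keys that the simulator of Theorem~\ref{thm:main} draws itself, and that simulator is efficient.
\end{proof}

The theorem of~\cite{TKT} ends before payment and gives the supervisor no output.
At the same stage of Protocol~\ref{pro:mechanism}, after line~1, each agent can compute its decision and tax, and the supervisor has seen nothing that depends on the types.

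We next show that the choice of $\tp$ was forced.

\begin{theorem}
\label{thm:unique}
If a transfer rule on $[-1,1]^N$ is truthful and $0$-private, there are constants $\beta,\gamma_1,\dots,\gamma_N$ such that
\begin{equation}
  \E\,t_i(\theta)=\tp_i(\theta)+\beta\sum\nolimits_{j\ne i}\theta_j+\gamma_i .
  \label{eq:unique}
\end{equation}
Its expected total ranges over an interval of length at least $N(N-1)$, so it is not budget balanced.
Conversely, the right side of \eqref{eq:unique} is always a truthful and $0$-private rule.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:groves}, $\E\,t_i-\tp_i$ depends only on $\theta_{-i}$.
By privacy for $C=\{i\}$, it depends only on $(\theta_i,m)$.
Setting $\theta_i=0$ shows that it equals $\psi_i(\sum_{j\ne i}\theta_j)$ for a bounded function $\psi_i$.
By privacy for $C=\{0\}$ and \eqref{eq:total}, the sum $\sum_i\psi_i(Nm-\theta_i)$ depends only on $m$.

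Fix $i\ne j$ and the other $N-2$ types, whose sum we call $s$.
Then $\psi_i(s+x)+\psi_j(s+y)$ depends only on $x+y$ for $x,y\in[-1,1]$.
Exchanging $x$ and $y$ shows that $\psi_i-\psi_j$ is constant on $[s-1,s+1]$.
Hence $\psi(x)=\psi_i(s+x)$ satisfies Jensen's equation $\psi(x)+\psi(y)=2\psi((x+y)/2)$.
Subtract an affine function so that $\psi(\pm1)=0$.
Each point of $[-1,1]$ is the midpoint of an endpoint and a point of the interval, so $2\sup|\psi|\le\sup|\psi|$ and $\psi=0$.
Thus $\psi_i$ and $\psi_j$ are affine with the same slope on $[s-1,s+1]$.
These intervals overlap and cover $[1-N,N-1]$ as $s$ varies, which proves \eqref{eq:unique}.

The expected total is $R(m)=N(N-1)(\beta m-m^2)+\sum_i\gamma_i$, and $R(0)-\frac12(R(1)+R(-1))=N(N-1)$.
The converse follows from Lemma~\ref{lem:groves}, \eqref{eq:tp}, and this formula for the total.
\end{proof}

\begin{remark}
\label{rem:confidential}
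At fixed $m$, the right side of \eqref{eq:unique} has slope $2m-\beta$ in $\theta_i$.
Hence no truthful rule reveals only the average to a supervisor that sees the individual taxes.
\end{remark}

\begin{remark}
\label{rem:ir}
Adding a constant to every tax, whatever the result of the test, affects neither incentives nor privacy.
A fee of $N-1$ removes the deficit \eqref{eq:total}.
Alternatively, a rebate of $1$ makes every equilibrium cost nonpositive, which is individual rationality as defined in~\cite{TKT}.
No rule has that property together with budget balance, since the costs then sum to $N\sigma^2$.
\end{remark}

\section{Budget-Balanced Distributed Mechanism}
\label{sec:balance}

By Theorem~\ref{thm:unique}, budget balance requires a positive privacy error.
We split $\tb$ into two balanced parts, one of which is perfectly private, and charge the other part rarely.
Rare, scaled-up payments are also used in~\cite{BKS}, for a different purpose.
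Let $\mu$ be the point of $[-3/4,3/4]$ nearest to $m$, and put
\begin{align}
  f_i&=-2\mu(\theta_i-m),\notag\\
  g_i&=\theta_i^2-\frac1N\sum\nolimits_j\theta_j^2-2(m-\mu)(\theta_i-m).
  \label{eq:parts}
\end{align}
Then $f_i+g_i=(\theta_i-m)^2-\sigma^2$ on $\R^N$.
With one common coin $\xi\in\{0,1\}$ such that $\Pr(\xi=1)=\delta$, define
\begin{equation}
  t_i^\delta=\frac{1}{N-2}\left(\frac{1-\xi}{1-\delta}\,f_i+\frac{\xi}{\delta}\,g_i\right).
  \label{eq:lottery}
\end{equation}

\begin{proposition}
\label{prop:lottery}
For $0<\delta\le1/4$, the rule $t^\delta$ is truthful, budget balanced, and $\delta$-private, and $|t_i^\delta|\le1/((N-2)\delta)$ on $[-1,1]^N$.
The expected cost of agent~$i$ is at most $(m_{-i}-\theta_i)^2$, the cost of abstaining and accepting the average of the others.
\end{proposition}

\begin{proof}
We have $\E\,t^\delta=\tb$, so the rule is truthful by \eqref{eq:relation} and Lemma~\ref{lem:groves}.
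Both $f$ and $g$ sum to zero.
With probability $1-\delta$, every tax equals a fixed function of its payer's type and $m$, which gives privacy.

Next, $|f_i|\le3$ and $3/(1-\delta)\le1/\delta$, so it suffices to show that $|g_i|\le1$.
Write
\[
  g_i=(\theta_i-m+\mu)^2-\mu^2-\sigma^2 .
\]
Since $\sigma^2\le1-m^2\le1-\mu^2$, we have $g_i\ge-1$.
If $\mu=m$, then $g_i\le\theta_i^2\le1$.
Otherwise, $|\mu|=3/4$ and $|m-\mu|\le1/4$, so $g_i\le(5/4)^2-(3/4)^2=1$.
Finally, \eqref{eq:relation} bounds the expected cost by $\frac{N}{N-1}(\theta_i-m)^2=\frac{N-1}{N}(\theta_i-m_{-i})^2$.
\end{proof}

To charge $g_i$, the agents must seal their squares, and they could profit from sealing false ones.
Protocol~\ref{pro:balanced} deters this with a version, for a single squaring, of the proof on shared data of Corrigan-Gibbs and Boneh~\cite{Prio}.
For a challenge $e\ne0$, each agent $j\ne i$ sends
\begin{equation}
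  o_{ij}=\kappa^r_{ij}+e\kappa^a_{ij},\qquad
  o'_{ij}=\kappa^w_{ij}+e\kappa^b_{ij}+e^2\kappa^c_{ij},
  \label{eq:open}
\end{equation}
and the supervisor tests in $\Z_q$ whether
\begin{equation}
  \Bigl(y^r_i+ey^a_i-\sum_{j\ne i}o_{ij}\Bigr)^2
  =y^w_i+ey^b_i+e^2y^c_i-\sum_{j\ne i}o'_{ij}.
  \label{eq:test}
\end{equation}

\begin{algorithm}[t]
\caption{Budget-balanced distributed mechanism}
\label{pro:balanced}
\begin{algorithmic}[1]
\Statex After any failed test, the protocol ends with the decision $z=0$, and every agent pays the fine $F=30/\delta$.
\State Run lines 1--3 of Protocol~\ref{pro:mechanism}.
\State The supervisor draws $\xi$ and announces $\xi$ and $z=S/(NK)$.
\If{$\xi=1$}
\State Agent~$i$ draws a uniform $a_i\in\Z_q$ and seals $w_i=r_i^2$, $a_i$, $b_i=2a_ir_i$, and $c_i=a_i^2$.
\State The supervisor draws and announces a uniform $e\in\Z_q\setminus\{0\}$, and the agents reply with \eqref{eq:open}.
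\State The supervisor announces $Q=[\sum_iy^w_i]_q$. It tests $0\le Q\le NK^2$ and \eqref{eq:test} for all $i$.
\EndIf
\State Agent~$i$ moves to $z$. It is charged \eqref{eq:lottery}, where $m$, $\theta_i$, $\theta_i^2$, and $\sum_j\theta_j^2$ in \eqref{eq:parts} are replaced by $z$, $r_i^*/K$, $w_i^*/K^2$, and $Q/K^2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:balanced}
Let $\delta\in(0,1/4]$ be rational.
In the model of Section~\ref{sec:problem} and under Assumption~\ref{asm:keys}, Protocol~\ref{pro:balanced} has the following properties.
\begin{enumerate}
\item If all agents follow it, then $z=m(\hth)$ and $t=t^\delta(\hth)$. In particular, $\sum_{i\in V}t_i=0$ and $|t_i|\le1/((N-2)\delta)$.
\item It is incentive compatible.
\item It is $\delta$-private. The simulation is exact if the simulator also receives $\sigma^2(\hth)$ in the event $\xi=1$.
\end{enumerate}
\end{theorem}

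\begin{proof}
If the agents $j\ne i$ send \eqref{eq:open} correctly, \eqref{eq:test} reads
\begin{equation}
  (r_i^*+ea_i^*)^2\equiv w_i^*+eb_i^*+e^2c_i^*\pmod q .
  \label{eq:poly}
\end{equation}
Correctly sealed values satisfy this, so the first claim follows from Lemma~\ref{lem:mask} and Proposition~\ref{prop:lottery}.

\emph{Incentives:}
Let $U$ be the expected cost of agent~$i$ when all follow the protocol.
By \eqref{eq:tb}, $U\le4+4/(N-2)\le8$.
Let only agent~$i$ deviate, and condition on the history up to the first test.
A failure costs at least $F>U$.
After a success, \eqref{eq:effective} holds.
Put $x=r_i^*/K$, and let $U_\xi$ be the agent's cost for the decision $z$ and the tax $t_i^\delta(x,\hth_{-i})$ at a given value of $\xi$.
By \eqref{eq:cost} and \eqref{eq:relation},
\begin{equation}
  (1-\delta)U_0+\delta U_1\ge U .
  \label{eq:U}
\end{equation}
Also $|x-z|=|(N-1)z-\sum_{j\ne i}\hth_j|\le2(N-1)$, so $(1-\delta)U_0\ge-3(N-1)/(N-2)\ge-6$.

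If $\xi=0$, the cost is $U_0$.
If $\xi=1$, condition also on the sealed values, which are fixed before $e$ is drawn.
Suppose first that $w_i^*\equiv(r_i^*)^2$.
By \eqref{eq:effective}, the integer $(r_i^*)^2+\sum_{j\ne i}r_j^2$ is at most $4N^2K^2<q/2$, so it equals $Q$, and $w_i^*=(r_i^*)^2$.
The cost is then $U_1$ if all tests succeed, and at least $F$ otherwise.
Suppose next that $w_i^*\not\equiv(r_i^*)^2$.
The two sides of \eqref{eq:poly} are different polynomials in $e$ of degree at most two, so the tests succeed with probability at most $2/(q-1)\le1/2$.
By \eqref{eq:charge}, no tax is below $-(q-1)/2$.
The expected cost is thus at least $F/2-1$.

In all cases, the overall expected cost is at least
\[
  (1-\delta)U_0+\delta\min\{U_1,F/2-1\}\ge\min\{U,\,9-\delta\}=U,
\]
where we used \eqref{eq:U} and $\delta F=30$.

\emph{Simulator:}
Let $H=V\setminus C$.
If $|H|\le1$, the simulator knows every $r_j$ and runs the protocol, so let $|H|\ge2$.
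Unless line~4 is reached, the simulator of Theorem~\ref{thm:main} applies, because the total tax of $H$ is again determined by $S_H$ and public values.
Line~4 is reached with probability at most $\delta$, which proves $\delta$-privacy.

For $\xi=1$, the variance and the simulator's other inputs determine $Q_H=\sum_{j\in H}r_j^2$.
Draw $e$ and all keys with an index outside $H$ in advance, and fix them.
This fixes $o_{ij}$ and $o'_{ij}$, as defined by \eqref{eq:open}, unless $i,j\in H$.
The values that $H$ sends in lines~4 and~5 do not depend on the coalition's messages.
It therefore suffices to sample them jointly with $(y^r_j)_{j\in H}$.

The vectors $(y^r_j)_{j\in H}$ and $(y^w_j)_{j\in H}$ are independent, and Lemma~\ref{lem:mask} gives their laws from $S_H$ and $Q_H$.
Condition on all keys with labels $r$ and $w$.
For $i\in H$, let $j$ range over the nonempty set $H\setminus\{i\}$.
Since $e\ne0$, the map
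\[
  \bigl(a_i,(\kappa^a_{ij})_j\bigr)\mapsto\bigl(y^a_i,(o_{ij})_j\bigr)
\]
is an affine bijection.
Given its argument, the map
\[
  (\kappa^b_{ij},\kappa^c_{ij})_j\mapsto\bigl(y^b_i,(o'_{ij})_j\bigr)
\]
is an affine surjection, as one key $\kappa^b_{ij}$ adjusts $y^b_i$ and each $\kappa^c_{ij}$ then adjusts $o'_{ij}$.
Different $i$ use independent randomness.
Hence all these images are jointly uniform and independent of the conditioned keys, and the simulator draws them uniformly.
The remaining value $y^c_i$ is the unique solution of \eqref{eq:test}, evaluated with the correct values \eqref{eq:open} for the senders outside $H$.
Finally, the total tax of $H$ is either $|H|F$ or a public affine function of $(S_H,Q_H)$.
The whole view is thus reproduced exactly.
\end{proof}

It remains to ask whether the taxes could be smaller, for instance by hiding $\tb$ under correlated zero-sum noise.
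Let $B^*(N,\delta)$ be the infimum of all $B$ for which some truthful, budget-balanced, $\delta$-private transfer rule on $[-1,1]^N$ satisfies $|t_i(\theta)|\le B$ almost surely for all $i$ and $\theta$.
We use the following inequality of Hoeffding \cite[Theorems~2 and~4]{Hoef}.
The mean of $n$ values drawn without replacement from a finite population in $[-1,1]$ differs from the population mean by more than $\eta$ with probability at most $2\exp(-n\eta^2/2)$.

\begin{theorem}
\label{thm:price}
For all $N\ge3$ and $0<\delta\le1$,
\begin{equation}
  \max\Bigl\{\frac{4(N-1)}{N^2},\frac{1}{4N\delta}\Bigr\}
  \le B^*\le\frac{\max\{4,1/\delta\}}{N-2}.
  \label{eq:finite}
\end{equation}
If $\delta_N\in(0,1]$ and $\log(1/\delta_N)=o(N)$, then, as $N\to\infty$,
\begin{equation}
  B^*(N,\delta_N)=(1+o(1))\,\frac{\max\{4,1/\delta_N\}}{N}.
  \label{eq:sharp}
\end{equation}
\end{theorem}

\begin{proof}
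The upper bound is Proposition~\ref{prop:lottery}, applied with $\min\{\delta,1/4\}$.
For the lower bounds, take any rule as in the definition of $B^*$, with bound $B$.

\emph{Step 1: Symmetrization.}
Assign the agents to the $N$ roles of the rule by a uniformly random permutation.
This preserves truthfulness, budget balance, and $B$.
It also preserves $\delta$-privacy, since the simulating laws can be mixed over the same permutation.
The law of $t(\theta)$ is now invariant under permutations of agents of equal type.
By Lemma~\ref{lem:groves} and \eqref{eq:relation}, $\E\,t_i=\tb_i+h(\theta_{-i})$ for a single symmetric function $h$.
Budget balance gives $\sum_ih(\theta_{-i})=0$.

We show that $h(x)=0$ by induction on the number $k$ of nonzero entries of $x\in[-1,1]^{N-1}$.
At $\theta=(x,0)$, the sum has $N-k\ge1$ terms equal to $h(x)$.
Its other $k$ terms have arguments with $k-1$ nonzero entries and vanish by induction.
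Hence $\E\,t=\tb$.

\emph{Step 2: Bounds for every $N$.}
At $\theta=(1,-1,\dots,-1)$, \eqref{eq:relation} gives $\tb_1=4(N-1)/N^2$, which is the first bound.
For $1\le k\le N$ with $N-k$ even, call $\theta$ a \emph{$k$-profile} if it has $k$ entries $0$ and $(N-k)/2$ entries of each of $1$ and $-1$.
Its average is $0$, and an agent of type $0$ has
\begin{equation}
  \E\,t_i=-\frac{N-k}{N(N-2)} .
  \label{eq:zero}
\end{equation}
Compare the admissible $k\in\{1,2\}$ with $k=N$.
The two means differ by at least $1/N$.
By privacy, the two laws of $t_i$ are within distance $2\delta$, so the means differ by at most $4B\delta$.
This proves \eqref{eq:finite}.

\emph{Step 3: A coalition that tests the budget.}
The idea is that a large rebate to the agents of type $0$ must be financed by the others, so its ratio to their taxes discloses $k$.
Fix an integer $J\ge2$, let $N\ge4J^2$, and put
\[
  n=\Bigl\lfloor\frac{N}{4J^2}\Bigr\rfloor\ge\frac{N}{8J^2},\quad
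  \eta=\frac1{20J^3},\quad p=6\exp\Bigl(-\frac{n\eta^2}{2}\Bigr).
\]
Choose $k_0\in\{n,n+1\}$ with $N-k_0$ even.
For $\ell=0,\dots,J$, put $k_\ell=k_0+2\ell n$ and $\rho_\ell=k_\ell/(N-k_\ell)$.
Then $n\le k_\ell\le4Jn\le N/J$, and therefore
\[
  \frac{N-k_\ell}{2}\ge n,\quad \rho_\ell\le1,\quad
  \rho_{\ell+1}-\rho_\ell\ge\frac{2n}{N}\ge\frac1{4J^2}.
\]
Let $C\subset V$ be the union of disjoint sets $C_0,C_+,C_-$ of size $n$.
For each $\ell$, choose a $k_\ell$-profile that gives these sets the types $0$, $1$, and $-1$.
Let $P_\ell$ be the law of $(t_i)_{i\in C}$ at this profile.
All $P_\ell$ are within distance $\delta$ of a single law $P_{\mathrm{sim}}$.

Let $X$ and $Y$ be the means of $t_i/B$ over $C_0$ and over $C_+\cup C_-$.
Let $\bar X$ and $\bar Y$ be the corresponding means over all agents of zero and of nonzero type.
At the $\ell$th profile, budget balance gives $\bar Y+\rho_\ell\bar X=0$.
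By Step~1, the taxes of each of $C_0,C_+,C_-$ are distributed as a sample without replacement from the taxes of its type.
Three applications of Hoeffding's inequality give $|X-\bar X|\le\eta$ and $|Y-\bar Y|\le\eta$ with probability at least $1-p$.
Thus
\begin{equation}
  P_\ell(D_\ell)\ge1-p,\qquad D_\ell\coloneqq\{|Y+\rho_\ell X|\le2\eta\}.
  \label{eq:D}
\end{equation}

\emph{Step 4: Large rebates.}
Let $A=\{X\le-1/J\}$.
The events $A\cap D_\ell$ are pairwise disjoint, because a point in two of them would satisfy
\[
  \frac1{4J^3}\le|\rho_\ell-\rho_{\ell'}|\,|X|\le4\eta=\frac1{5J^3}.
\]
The union of those with $\ell\ge1$ therefore misses $D_0$.
It has probability at most $p$ under $P_0$, and hence at most $p+\delta$ under $P_{\mathrm{sim}}$.
So we can fix $\ell\ge1$ with $P_{\mathrm{sim}}(A\cap D_\ell)\le(p+\delta)/J$.
Privacy and \eqref{eq:D} give
\begin{equation}
  P_\ell(A)\le p+P_\ell(A\cap D_\ell)\le(1+1/J)(p+\delta).
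  \label{eq:large}
\end{equation}

\emph{Step 5: Small rebates.}
Let $\phi(X)$ be the point of $[-1/J,1/J]$ nearest to $-X$.
At the profile $\theta=0$, we have $\bar X=0$ and $\E X=0$.
Hoeffding's inequality then gives
\[
  \E\,\phi(X)=\E[\phi(X)+X]\le\Pr(|X|>1/J)\le p .
\]
The coalition $C_0$ has the same types and the same average at $\theta=0$ as at the $\ell$th profile.
The two laws of $X$ are thus within distance $2\delta$.
The range of $\phi$ has length $2/J$, so under $P_\ell$,
\begin{equation}
  \E\,\phi(X)\le p+4\delta/J .
  \label{eq:small}
\end{equation}

\emph{Step 6: Conclusion.}
We always have $-X\le\phi(X)+\mathbf{1}_A$.
Taking expectations under $P_\ell$ and using \eqref{eq:zero}, \eqref{eq:large}, and \eqref{eq:small}, we obtain
\[
  \frac{1-1/J}{NB}\le\Bigl(1+\frac5J\Bigr)\delta+3p .
\]
Here $p\le6\exp(-N/(6400J^8))$, so $p/\delta_N\to0$ for fixed $J$.
It follows that $\liminf_NN\delta_NB^*\ge(J-1)/(J+5)$ for every $J$, and the limit inferior is at least $1$.
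Together with \eqref{eq:finite}, this proves \eqref{eq:sharp}.
\end{proof}

\begin{remark}
The equilibrium taxes of an incentive-compatible, $\delta$-private protocol for $m(\hth)$ form a truthful, $\delta$-private rule on the grid, since an agent can imitate any other type.
For fixed $N$, the lower bounds above carry over to such rules as $K\to\infty$.
Indeed, the proof of Lemma~\ref{lem:groves} gives $|d(x)-d(0)|\le1/(NK)$ on the grid.
The induction in Step~1 then gives $|\E\,t_i-\tb_i|\le c_N/K$, with $c_N$ depending only on $N$, and the later steps use only the types $0$ and $\pm1$.
The bound $B$ refers to equilibrium taxes and does not cover the fine $F$.
\end{remark}

\section{Numerical Examples}
\label{sec:examples}

Take $N=5$, $K=10$, and $\theta=(0.6,0.4,0.2,0,-0.2)$, which is the profile used in~\cite{TKT} divided by five.
The profile $\theta'=(0.2,0.4,0.2,0,0.2)$ has the same average $0.2$ and the same type for agent~$2$.
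The limiting tax of~\cite{TKT} charges this agent $0.36$ at $\theta$ and $0.04$ at $\theta'$, so it can tell the profiles apart.

Protocol~\ref{pro:mechanism} charges $(0,-0.08,-0.16,-0.24,-0.32)$ at $\theta$.
At both profiles, the tax of agent~$2$ is $-0.08$, its cost is $-0.04$, and the total is $-0.8$.
To force the decision $z=0.4$, it must seal the report $1.4$, which raises its cost to $0.16$.

With $\delta=0.1$, Protocol~\ref{pro:balanced} charges at $\theta$
\begin{align*}
  &(-0.16,-0.08,0,0.08,0.16)/2.7 &&\text{if }\xi=0,\\
  &(0.24,0.04,-0.08,-0.12,-0.08)/0.3 &&\text{if }\xi=1,
\end{align*}
and both vectors sum to zero.
For even $N$, the tax of~\cite{TKT} equals $N-1$ when half of the types are $1$ and half are $-1$.
Protocol~\ref{pro:balanced} stays within that amount in equilibrium with $\delta=1/((N-1)(N-2))$, which is about $10^{-6}$ for $N=1000$.

\section{Conclusions}
\label{sec:conclusions}

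With pairwise keys, confidential payments, and a supervisor that follows the protocol, the average of bounded, rounded states can be implemented in an exact ex-post Nash equilibrium while every coalition learns only that average.
For real states, the tax that permits this is essentially unique and is not budget balanced.
For risk-neutral agents, budget balance with privacy error $\delta$ needs taxes of order $1/(N\delta)$, and we found the leading constant when $\log(1/\delta)=o(N)$.
For smaller $\delta$, our bounds differ by a factor of $4N/(N-2)$.
Closing this gap remains open, as does the treatment of risk-averse agents and of coalitions that minimize a joint cost.

\end{document}
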